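# Entropic and Euclidean Bundle Algorithms with a Sliding Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for bundle methods require each new model to retain an aggregate of the previous one. We determine what happens when the model consists of the last $N$ cuts and nothing else. Let the objective be convex and $L$-smooth relative to the kernel, let $\lambda$ be the proximal parameter, and consider the threshold on $\lambda L$ below which the null steps converge in every dimension. For the Shannon entropy, this threshold equals $1$ for every $N$. For the quadratic kernel and large $N$, it has order $N/\ln N$ when the memory starts from the cut at the centre, and order $\ln N$ when it starts from arbitrary cuts. The upper bounds come from examples, in dimension $O(N)$, on which the algorithm stays forever at a non-optimal point.

**Key words:** bundle method, entropic distance, relative smoothness, aggregation, limited memory.

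**2010 Mathematics Subject Classification:** 90C25 · 65K05 · 49M37

## 1. INTRODUCTION

Consider the convex problem
$$(P):\quad \min\{f(x),\ x\in\mathbb R^d\},\qquad f=F+\Psi_{\bar S},$$
where $F$ is finite and convex, $S$ is the zone of a Bregman function $h$, and $\Psi$ denotes an indicator function. The Entropic Bundle Algorithms of Kabbadj [9], like the method of Kiwiel [11], use the distance
$$D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle .$$
At a centre $x$, they compute trial points $y^k$ minimizing $\varphi^k+\lambda^{-1}D_h(\cdot,x)$, where $\varphi^k\le f$ is a model built from cuts. The steps taken while the centre stays fixed are the null steps.

Proposition 4.2 of [9] shows that the null steps converge to the proximal point of $x$. Following Correa and Lemaréchal [4], it assumes that $\varphi^{k+1}$ lies above both the newest cut and the aggregate linearization of $\varphi^k$. The second requirement is hypothesis $(A_4)$ of [9], and goes back to the aggregation technique of [10]. Two models are given in [9]: one keeps all the cuts, and the other keeps the aggregate and the newest cut.

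A third natural model is the maximum of the last $N$ cuts, which need not satisfy $(A_4)$. We ask **how long the memory must be to replace aggregation, and whether the answer depends on the kernel.**

We study functions $F$ that are $L$-smooth relative to $h$ [3, 14]. The start is *cold* if the memory initially holds only the cut at $x$, and *warm* if it holds $N$ arbitrary cuts. The table gives the threshold on $\lambda L$ below which the null steps converge for all such $F$ in all dimensions (Corollary 3.9).

| Kernel | Cold start | Warm start |
|---|---|---|
| Shannon entropy, every $N\ge1$ | $1$ | $1$ |
| $\frac12\lVert\cdot\rVert^2$, as $N\to\infty$ | $\Theta(N/\ln N)$ | $\Theta(\ln N)$ |

The complexity analyses [5, 7, 13] retain an aggregate or the active cuts, and so do not cover this model. The closest work we know is that of Nesterov and Florea [16], who allow cyclic replacement of cuts for relatively smooth functions. They move the centre at every step and use an upper estimate of the objective that is guaranteed when $\lambda L\le1$. To our knowledge, the dependence of the threshold on $N$ has not been determined for any kernel. A different gap between Euclidean and Bregman geometry, the failure of acceleration, is established in [1, 6].

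We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, and we use the following conventions:

1. The *cut* of $F$ at $z$ is the affine function $F(z)+\langle\nabla F(z),\cdot-z\rangle$.
2. The symbols $\mathbf e_i$ denote orthonormal vectors.
3. The constants in $O(\cdot)$ are absolute.
4. Symbols introduced inside a proof are local to that proof.

## 2. PRELIMINARIES

This section recalls the facts about entropic proximal points that we need, and proves three lemmas for the quadratic kernel.

Throughout, $h$ is a Bregman function with open convex zone $S$, in the sense of [9], and $\operatorname{Im}\nabla h=\mathbb R^d$. In particular, $h$ is continuous and strictly convex on $\bar S$ and continuously differentiable on $S$. Moreover, $D_h(u,y^k)\to0$ with $u\in S$ implies $y^k\to u$.

**Proposition 2.1** ([9, Theorem 2.4 and Proposition 2.6]). Let $\varphi$ be finite and convex, $x\in S$ and $\lambda>0$. Then $\varphi+\lambda^{-1}D_h(\cdot,x)$ has a unique minimizer $y$ on $\bar S$. It lies in $S$, and $\nabla h(x)-\nabla h(y)\in\lambda\,\partial\varphi(y)$.

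**Example 2.2.** The quadratic kernel is $h_0=\frac12\|\cdot\|^2$, with $S=\mathbb R^d$. The Shannon entropy is $h_1(y)=\sum_c(y_c\ln y_c-y_c)$, with $S=\mathbb R^d_{++}$.

**Definition 2.3.** A finite convex function $F$ is *$L$-smooth relative to $h$* if it is differentiable on $S$ and $Lh-F$ is convex on $S$.

For $h_0$, this means that $\nabla F$ is $L$-Lipschitz, and then [15, Theorem 2.1.5]
$$\frac1{2L}\|\nabla F(y)-\nabla F(z)\|^2\le F(y)-F(z)-\langle\nabla F(z),y-z\rangle\le\frac L2\|y-z\|^2.\tag{1}$$

The first lemma is a form of the smooth convex interpolation theorem [2, 17]. Given $L>0$ and a family $(g_i,a_i)$ in $\mathbb R^d\times\mathbb R$, put $\mu_i(y)=a_i-\langle g_i,y\rangle$. We say that $y$ *selects* $k$ if
$$\mu_i(y)-\mu_k(y)\ge\frac1{2L}\|g_i-g_k\|^2\quad\text{for all } i.$$

**Lemma 2.4.** There is a convex function $F$ with $L$-Lipschitz gradient whose cut at $y$ is $-\mu_k$ whenever $y$ selects $k$.

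*Proof.* We may assume that some point selects some index. Define
$$\psi(g)=\sup\Big\{a_k+\langle y,g-g_k\rangle+\frac1{2L}\|g-g_k\|^2:\ y\text{ selects }k\Big\}.$$
Then $\psi(g_i)\le a_i$ for all $i$, and $\psi$ is proper, closed and $1/L$-strongly convex. If $y$ selects $k$, then $\psi(g_k)=a_k$ and $y\in\partial\psi(g_k)$. The conjugate $F=\psi^*$ has the required properties. □

The next two lemmas are variants of the classical fact that triangular truncation of $n\times n$ matrices has norm of order $\ln n$ [12].

**Lemma 2.5.** Let $P_i,Q_i$, $1\le i\le n$, be vectors with $\|P_i\|\le\alpha$ and $\|Q_i\|\le\beta$. If $\langle Q_i+Q_k,P_i-P_k\rangle\ge\delta>0$ for all $i<k$, then $\ln n\le1+2\pi\alpha\beta/\delta$.

*Proof.* Divide the hypothesis by $k-i$ and sum over $i<k$:
$$\delta n(\ln n-1)\le\delta\sum_{t=1}^{n-1}\frac{n-t}{t}\le\sum_{i\ne k}\frac{\langle Q_k,P_i\rangle}{k-i}+\sum_{i\ne k}\frac{\langle Q_i,P_i\rangle}{k-i}.$$
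By Hilbert's inequality [8], the matrix with zero diagonal and off-diagonal entries $1/(k-i)$ has operator norm at most $\pi$. Each sum on the right is therefore at most $\pi n\alpha\beta$. □

**Lemma 2.6.** Let $n\ge2$, $\delta>0$ and $\Lambda=1+\ln n$. There are vectors $p_b,q_b\in\mathbb R^n$, $b\in\mathbb Z$, such that
$$q_{b+n}=-q_b,\qquad \langle p_b,q_{b'}\rangle=\tfrac12\quad\text{for } b-n<b'\le b,$$
$$\|q_b\|\le\Lambda/\delta,\qquad\|q_b-q_{b+1}\|\le1,\qquad\|p_b-(q_b-q_{b+1})\|\le\delta .$$

*Proof.* Define $U\mathbf e_i=\mathbf e_{i+1}$ for $0\le i<n-1$ and $U\mathbf e_{n-1}=-\mathbf e_0$. Then $U$ is orthogonal and $U^n=-I$. The vector $v=\frac12\sum_i\mathbf e_i$ satisfies $(I-U)v=\mathbf e_0$.

The matrix $T=((I-U)^\top(I-U))^{1/2}$ commutes with $U$. Its eigenvalues are $t_j=2|\sin(\pi j/2n)|\ge2|j|/n$, for odd $j$ with $-n<j\le n$. Hence $\frac1n\sum_j t_j^{-1}\le\Lambda$. Since $\mathbf e_i=U^i\mathbf e_0$, every real function $\phi$ satisfies $\|\phi(T)\mathbf e_0\|^2=\frac1n\sum_j\phi(t_j)^2$.

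Put $\epsilon=\delta^2/\Lambda$ and $P=(I+\epsilon T^{-1})^{-1/2}$, and define
$$q_b=PU^bv,\qquad p_b=P^{-1}U^b\mathbf e_0 .$$
Then $\langle p_b,q_{b'}\rangle=\langle U^{b-b'}\mathbf e_0,v\rangle$, which equals $\frac12$ for $0\le b-b'<n$. The vector $q_b-q_{b+1}=PU^b\mathbf e_0$ has norm at most $1$. Finally,
$$\|q_b\|^2=\frac1n\sum_j\frac1{t_j(t_j+\epsilon)}\le\frac\Lambda\epsilon,\qquad\|(P^{-1}-P)\mathbf e_0\|^2\le\frac1n\sum_j\frac\epsilon{t_j}\le\delta^2.\qquad\square$$

## 3. MAIN RESULTS

This section studies the null steps at a fixed centre. The consequences for the complete algorithm are drawn in Section 4.

**Assumptions A.** The kernel $h$ is as in Section 2. The function $F:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth relative to $h$.

---

**Algorithm 1: Null steps with Sliding Memory (SM)**

1. Input: $N\ge1$, $\lambda>0$, a centre $x\in S$, and points $y^{1-N},\dots,y^0\in S$.
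2. For $k=1,2,\dots$, put $W_k=\{k-N,\dots,k-1\}$ and compute
$$\varphi^k=\max_{i\in W_k}l_i,\qquad y^k=\arg\min_{\bar S}\{\varphi^k+\lambda^{-1}D_h(\cdot,x)\},$$
where $l_i$ is the cut of $F$ at $y^i$.

---

A cold start means $y^{1-N}=\dots=y^0=x$. A warm start places no restriction on these points. We write $g^i=\nabla F(y^i)$, and we denote by $\hat x$ the minimizer of $f+\lambda^{-1}D_h(\cdot,x)$.

**Definition 3.1.**

(i) (SM) *converges* if $y^k\to\hat x$ and $F(y^k)-\varphi^k(y^k)\to0$. These are the conclusions of [9, Proposition 4.2].

(ii) (SM) *stalls* if $x$ does not minimize $f$ and $F(y^k)>F(x)$ for all $k\ge1$.

(iii) For $h=h_0$ or $h_1$, the threshold $\kappa_N^{\rm cold}(h)$ is the supremum of the numbers $\kappa$ such that (SM) converges from a cold start whenever $\lambda L\le\kappa$, for all $d$, $F$ and $x$. The threshold $\kappa_N^{\rm warm}(h)$ is defined in the same way for all warm starts.

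A run that stalls does not converge, because $F(\hat x)<F(x)$ when $x$ is not a minimizer.

In the convergence proofs we replace $F$ by $\lambda F$. Thus $\lambda=1$, and $F$ is $\kappa$-smooth relative to $h$, where $\kappa$ is any upper bound on the original product $\lambda L$. By Proposition 2.1, there is a probability vector $w^k$ on $W_k$, supported on the cuts active at $y^k$, such that
$$\nabla h(y^k)=\nabla h(x)-\sum_iw_i^kg^i.\tag{2}$$
The aggregate cut is $\bar l_k=\sum_iw_i^kl_i$. Put
$$\Phi=F+D_h(\cdot,x),\qquad v_k=\varphi^k(y^k)+D_h(y^k,x),$$
$$E_k=\Phi(\hat x)-v_k,\qquad\gamma_k=\Phi(y^k)-v_k=F(y^k)-\varphi^k(y^k).$$
Expanding $D_h$ and using (2) gives the identity (14) of [9]:
$$\bar l_k(y)+D_h(y,x)=v_k+D_h(y,y^k),\qquad y\in\bar S.\tag{3}$$

**Lemma 3.2.** For every $k\ge1$:

(a) $D_h(\hat x,y^k)\le E_k\le\gamma_k\le\kappa D_h(y^k,y^i)$ for all $i\in W_k$.

(b) If $\bar l_k\le\varphi^{k+1}$, then $E_{k+1}\le\frac\kappa{1+\kappa}E_k$.

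*Proof.* (a) The first inequality follows from (3) at $\hat x$, since $\bar l_k\le F$. The second holds because $\hat x$ minimizes $\Phi$. The third follows from $\gamma_k\le F(y^k)-l_i(y^k)$ and the convexity of $\kappa h-F$.

(b) By (3) and (a), $v_{k+1}\ge v_k+D_h(y^{k+1},y^k)\ge v_k+E_{k+1}/\kappa$. □

Part (b) is the usual argument for smooth objectives; compare [13]. It shows that, under $(A_4)$, the error $E_k$ decreases linearly for every $\kappa$. Without $(A_4)$, the following remains true for every kernel.

**Proposition 3.3.** If $\lambda L\le\kappa<1$, then (SM) converges for every $N$ and every start, and $E_{k+1}\le\kappa E_k$.

*Proof.* By Lemma 3.2(a), identity (3) and $\bar l_k\le F$,
$$\gamma_{k+1}\le\kappa\big(\Phi(y^{k+1})-v_k\big)=\kappa(\gamma_{k+1}+E_k-E_{k+1}).$$
Hence $E_{k+1}\le(1-\kappa)\gamma_{k+1}+\kappa E_{k+1}\le\kappa E_k$. It follows that $E_k$, $\gamma_k$ and $D_h(\hat x,y^k)$ tend to $0$. □

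For the entropy, no amount of memory improves the bound $1$.

**Theorem 3.4** (Entropy). Let $N\ge1$, $\kappa>1$ and $d=3N+1$. There are a Lipschitz convex function $F$ on $\mathbb R^d$, $\kappa$-smooth relative to $h_1$, and a centre $x$, such that $f$ has a unique minimizer and (SM) with $\lambda=1$ stalls from the cold start.

*Proof.* The construction makes the oldest cut carry almost all the weight in (2) at every step.

Fix $\kappa_0\in(1,\kappa)$. Choose $\epsilon\in(0,1/9]$ and $\delta>0$ such that
$$\kappa_0(1-5\epsilon)>1+2\epsilon,\qquad\kappa_0\big[(1+3\sqrt{d\delta})^2+8d\delta\big]\le\kappa,\qquad3\kappa_0d\delta\le1.$$
The parameter $R$ will be large in terms of $N,\kappa_0,\epsilon,\delta$.

*Step 1: a table of slopes.* Number the coordinates $c=0,\dots,3N$. Give each time $k\ge0$ a label $[k]$, where $[k]=k$ for $k\le3N$ and $[k]=[k-2N]$ otherwise. Any $2N$ consecutive times have distinct labels.

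Put $\rho_c=\epsilon^c$ for $c\le N$ and $\rho_c=1$ for $c>N$. Put $o(k)=\max\{0,k-N\}$. For $i\ge0$, define
$$P_{ic}=\begin{cases}-\epsilon\rho_c&\text{if }c=[k],\ i<k\le i+N,\ i=o(k),\\-2\epsilon\rho_c&\text{if }c=[k],\ i<k\le i+N,\ i\ne o(k),\\ \rho_c&\text{otherwise.}\end{cases}$$
The row $P_i$ depends only on $[i]$. The numbers $\Delta_{ic}=\rho_c-P_{ic}$ lie in $[0,(1+2\epsilon)\rho_c]$.

Define $x_0=b_0=1$ and, for $c\ge1$,
$$x_c=e^{-R(1-\epsilon)\rho_c},\qquad b_c=\epsilon\rho_c .$$
Then $Rb_c-\ln x_c=R\rho_c$ for all $c$.

*Step 2: the objective.* Write $\Sigma=\Sigma(y)=\sum_cy_c$, and define
$$\beta_j(y)=\max_{0\le\tau\le1}\{2\tau(2y_j-\Sigma)-\tau^2\Sigma\},\qquad G_T(u,s)=\max_{0\le\sigma\le T}\{(1-e^{-\sigma})s-\sigma u\},$$
$$F(y)=R\langle b,y\rangle+\kappa_0\sum_{j,c=0}^{3N}G_{R\Delta_{jc}/\kappa_0}\big(y_c,\delta\beta_j(y)\big).$$
The functions $\beta_j$ and $G_T$ are finite, nonnegative and sublinear, and $G_T$ is nondecreasing in $s$. Thus $F$ is sublinear, hence Lipschitz. Since $F\ge R\langle b,\cdot\rangle$, the origin is the unique minimizer of $f$.

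On the open orthant, the maximizers in these definitions are
$$\tau=(2y_j-\Sigma)_+/\Sigma,\qquad\sigma=\min\{T,\ln^+(s/u)\},$$
where $\ln^+t=\ln\max\{1,t\}$. Consequently $\nabla F$ exists and is locally Lipschitz there. Also $\beta_j=\tau^2\Sigma$ and $|\partial_c\beta_j|\le3\tau$. At a given point, at most one $\beta_j$ is positive, and the terms of $F$ belonging to the other indices $j$ vanish nearby.

Fix a direction $v$, use primes for derivatives along $v$, and put $\|v\|_y^2=\sum_cv_c^2/y_c=h_1''$. Since $(\sum_c|v_c|)^2\le\Sigma\|v\|_y^2$, wherever $\beta_j>0$ we have
$$(\beta_j')^2\le9\beta_j\|v\|_y^2,\qquad\beta_j''=\frac{2\,(2v_j-(1+\tau)\Sigma')^2}{\Sigma}\le8\|v\|_y^2 .$$
In the region $u<s<e^Tu$, we have $G_T=s-u-u\ln(s/u)$, whose Hessian form is $(u'/\sqrt u-\sqrt u\,s'/s)^2$. In the two adjacent regions, $G_T$ is linear. Everywhere, $0\le\partial_sG_T\le1$. So, almost everywhere, the second derivative of $G_T(y_c,\delta\beta_j)$ is at most
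$$\big(|v_c|/\sqrt{y_c}+3\sqrt\delta\,\|v\|_y\big)^2+8\delta\|v\|_y^2 .$$
Summing over $c$ and using the choice of $\delta$ gives $\nabla^2F\preceq\kappa\nabla^2h_1$ almost everywhere. As $\nabla F$ is locally Lipschitz, $\kappa h_1-F$ is convex.

*Step 3: the gradients.* Say that $y$ has *type* $j$ if
$$y_j\ge\tfrac23\Sigma\qquad\text{and}\qquad\ln(\Sigma/y_c)\ge(1-5\epsilon)R\rho_c\ \text{ whenever }\Delta_{jc}>0.$$
At such a point, $\beta_j\ge\Sigma/9$. For large $R$, the choice of $\epsilon$ then gives $\sigma=T$ in every term $(j,c)$ of $F$. Differentiation through $\beta_j$ contributes at most $3\kappa_0d\delta\le1$ in absolute value to each partial derivative. Therefore
$$|\partial_cF(y)-\ln x_c-RP_{jc}|\le1\quad\text{for all }c.\tag{4}$$

*Step 4: $y^k$ has type $[k]$.* For large $R$, this holds for $y^0=x$. Let $k\ge1$ and suppose it holds at all earlier times. Write $y=y^k$, $o=o(k)$ and $\rho=\rho_{[k]}$.

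The model consists of $l_o,\dots,l_{k-1}$, and $l_i=\langle g^i,\cdot\rangle$ by homogeneity. Put $\Gamma_{ic}=g^i_c-\ln x_c$. By (2), $\ln y_c=-\sum_iw_i\Gamma_{ic}$ for a probability vector $w$ supported on the active cuts. By (4),
$$\ln\Sigma\ge\ln y_{[k]}\ge R\epsilon\rho\,(2-w_o)-1.\tag{5}$$
Since $w$ is supported on the active cuts, every probability vector $w'$ on $\{o,\dots,k-1\}$ satisfies
$$\frac1\Sigma\sum_iw'_i\langle\Gamma_i,y\rangle\le\frac1\Sigma\sum_iw_i\langle\Gamma_i,y\rangle=-\sum_c\frac{y_c}\Sigma\ln y_c\le\ln d-\ln\Sigma.\tag{6}$$
Let $w'$ put mass $1-2\epsilon$ on $o$ and mass $2\epsilon$ on $k-1$. We claim that
$$\sum_iw_i'P_{ic}\ge-\epsilon\rho\,(\mathbf 1_{c=[k]}+2\epsilon).\tag{7}$$

- For $c=[k]$, this follows directly from the table.
- If $P_{oc}$ or $P_{k-1,c}$ equals $\rho_c$, the left side is nonnegative.
- In the remaining case, $c=[k']$ with $k<k'\le o+N$. This forces $o=0$ and $k'\le N$. Hence $\rho_c\le\epsilon\rho$, and the left side is at least $-2\epsilon^2\rho$.

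Combining (4)–(7), we obtain for large $R$
$$(1-w_o)+\Big(1-\frac{y_{[k]}}\Sigma\Big)\le2\epsilon+\frac{2+\ln d}{R\epsilon\rho}\le3\epsilon .$$
Thus $y_{[k]}\ge\frac23\Sigma$ and $w_o\ge1-3\epsilon$.

It remains to check the coordinates $c=[k']$ with $k<k'\le k+N$.

- If $k'>o+N$, then $P_{oc}=\rho_c$. Hence $-\ln y_c\ge(1-3\epsilon-6\epsilon^2)R\rho_c-1$, while $\ln\Sigma\ge0$.
- If $k'\le o+N$, then $\rho_c\le\epsilon\rho$. Hence $\ln\Sigma\ge R\rho_c-1$ by (5), while $\ln y_c\le2\epsilon R\rho_c+1$.

In both cases, $\ln(\Sigma/y_c)\ge(1-5\epsilon)R\rho_c$ for large $R$. The required size of $R$ does not depend on $k$, because every $\rho_c$ is at least $\epsilon^N$. This completes the induction.

*Step 5: stalling.* By (5), $F(y^k)\ge R\epsilon^{N+1}\exp(R\epsilon^{N+1}-1)$ for all $k\ge1$. Since $G_T(u,s)\le s$ for $u,s\ge0$, we also have $F(x)\le(R+1)d$. For large $R$, the run stalls. □

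We now turn to $h_0$. For the two convergence proofs below, translate $\hat x$ to the origin and transfer the cut of $F$ at $\hat x$ to the proximal term. This changes the subproblems only by a constant. We may therefore assume that $F(0)=0$, $\nabla F(0)=0$, and the proximal term is $\frac12\|y\|^2$. Under a cold start, the initial points are still all equal.

Write $l_i(y)=\langle g^i,y\rangle-a_i$ and $b_k=\sum_iw^k_ia_i$. By (1) and (2),
$$\frac{\|g^i\|^2}{2\kappa}\le a_i\le\frac\kappa2\|y^i\|^2,\qquad y^k=-\sum_iw_i^kg^i,\tag{8}$$
$$\varphi^k(y^k)=-b_k-\|y^k\|^2,\qquad E_k=b_k+\tfrac12\|y^k\|^2.\tag{9}$$
For $i\in W_k$, the inequality $\varphi^k\ge l_i$ gives $E_k\le a_i+\frac12\|g^i\|^2$. Therefore
$$E_k\le(1+\kappa)a_i\quad(i\in W_k),\qquad E_k\le\kappa(1+\kappa)E_i\quad(i\in W_k,\ i\ge1).\tag{10}$$
If $E_k\to0$, then $y^k\to0$ and $\gamma_k\le\frac\kappa2\|y^k-y^{k-1}\|^2\to0$, so (SM) converges.

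**Theorem 3.5** (Cold start: convergence). Let $h=h_0$ and $\lambda L\le\kappa$. If
$$N>1+2(1+\kappa)\ln(2+2\kappa),\tag{11}$$
then (SM) converges from the cold start, and $E_{k+1}\le\frac\kappa{1+\kappa}E_k$ for all $k\ge1$.

*Proof.* Put $\theta=\kappa/(1+\kappa)$. Condition (11) implies $4(1+\kappa)^2\theta^{N-1}<1$. We argue by induction on $k$.

If $k<N$, no cut is lost in passing from $\varphi^k$ to $\varphi^{k+1}$. If $w^k_{k-N}=0$, the discarded cut is not part of the aggregate. In both cases, Lemma 3.2(b) applies.

Otherwise, $i=k-N\ge0$ and $l_i$ is active at $y^k$. By (8) and (9),
$$a_i\le\|g^i\|\,\|y^k\|+2E_k\le2\sqrt{\kappa a_iE_k}+2E_k\le\tfrac12a_i+2(1+\kappa)E_k .$$
By (10) and the induction hypothesis,
$$E_{i+1}\le4(1+\kappa)^2E_k\le4(1+\kappa)^2\theta^{N-1}E_{i+1}.$$
Hence $E_{i+1}=E_k=0$, and (10) gives $E_{k+1}=0$. □

The logarithm in (11) cannot be removed.

**Theorem 3.6** (Cold start: stalling). There is an absolute constant $C$ with the following property. For every $N\ge13$, there is an instance with $h=h_0$, $d=2N+1$ and $\lambda L\le CN/\ln N$ on which (SM) stalls from the cold start.

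*Proof.* Put $M=2N/\ln N$, so that $M\ge10$ and $e^{-N/M}\ge1/M$. Take $\lambda=1$ and $L=C_1M$, where $C_1$ is a large absolute constant.

Let $\mathbf e_i^\pm$, $0\le i<N$, be orthonormal, and let $v$ be orthogonal to them with $\|v\|^2=1/M$. Put $\sigma_i=e^{-i/(2M)}$ for $i<N$ and $\sigma_N=0$. Put $\beta_1=2$ and $\beta_i=1$ for $i>1$. Define $2N$ pairs $(g_i^\pm,a_i)$ by
$$g_i^\pm=\pm\beta_iv+\sigma_i(\mathbf e_i^\pm-\tfrac12\mathbf e_{i-1}^\pm)\quad(1\le i<N),\qquad g_N^\pm=\pm v,\qquad a_i=10^{-4}\sigma_i^2/M .$$
Let $F$ be given by Lemma 2.4, and take $x=v/L$. We show that $x$ selects $(N,+)$, and that the trial points then select, periodically,
$$(1,-),\dots,(N,-),(1,+),\dots,(N,+).$$

*The centre.* For $i\ge2$, the differences $\mu_i^\pm(x)-\mu_N^+(x)$ are $a_i$ for the sign $+$ and $a_i+2/(ML)$ for the sign $-$. The corresponding values of $\|g_i^\pm-g_N^+\|^2$ are $\frac54\sigma_i^2$ and $\frac54\sigma_i^2+4/M$. For $i=1$, the differences are at least $a_1-1/(ML)$, and the squared distances are at most $3$. So $x$ selects $(N,+)$ when $C_1$ is large.

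*A trial point.* By the symmetry that exchanges the signs, it suffices to treat the step at which $(k,-)$ is due, with either centre $\pm v/L$. The memory then holds $(N,+)$, the cuts $(i,-)$ with $i<k$, and possibly other cuts of sign $+$.

First omit these other cuts, and let $y$ solve the resulting subproblem. Let $w_i$ be the weight of $(i,-)$, with $w_i=0$ unless $1\le i<k$. Put $z_i=\sigma_i^2w_i$, $Z=\max_iz_i$ and $c=\mu_N^+(y)$. By (2),
$$Mc=1\mp\frac1L-\sum_i(1+\beta_i)w_i,\tag{12}$$
$$\mu_i^+(y)=a_i+\beta_ic,\qquad\mu_i^-(y)=a_i-\beta_ic+T_i,$$
where $T_N=0$ and, for $i<N$,
$$T_i=\tfrac54z_i-\tfrac12\big(e^{-1/(2M)}z_{i-1}+e^{1/(2M)}z_{i+1}\big)\ge\tfrac54z_i-\tfrac98Z .$$

If $Z>0$, an index $i$ attaining it is active, so $\mu_i^-(y)\le c$ and $Z/8\le(1+\beta_i)c$. If $Z=0$, then $c>0$ by (12). In both cases, $c>0$ and $Z\le24c$.

Now (12) gives $\sum_iw_i<1$, so $(N,+)$ is active. Hence $\mu_i^-(y)\ge c$ for $i<k$. We also have $\mu_i^+(y)\ge c$ for all $i$, so restoring the omitted cuts does not change the solution $y$.

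Again by (12),
$$\tfrac12\le Mc+72c\sum_{1\le i<k}e^{i/M}\le73Mc\,e^{k/M}.$$
Consequently
$$c\ge\frac{e^{-k/M}}{146M}\ge\frac1{146M^2},\qquad a_i\le\frac c{50}\quad(i\ge k-1).\tag{13}$$

Put $\mu^*=\mu_k^-(y)$. There are three cases.

- If $k=1$, then $\mu^*=a_1-2c\le-\frac32c$.
- If $1<k<N$, then $\mu_{k-1}^-(y)\ge c$ gives $z_{k-1}\ge\frac32c$. Hence $\mu^*=a_k-c-\frac12e^{-1/(2M)}z_{k-1}\le-\frac32c$.
- If $k=N$, then $\mu^*=-c$.

For $i>k$, we have $\mu_i^-(y)=a_i-c\ge-c$. Thus every index other than $(k,-)$ satisfies $\mu_i^\pm(y)-\mu^*\ge c/2$. Since $T_i\ge-27c$, it also satisfies $\mu_i^\pm(y)-\mu^*\ge a_i-28c$. Together these give
$$\mu_i^\pm(y)-\mu^*\ge(a_i+c)/59 .$$
On the other hand, (13) gives
$$\|g_i^\pm-g_k^-\|^2=O(\sigma_i^2+\sigma_k^2+1/M)=O\big(M(a_i+c)\big).$$
So $y$ selects $(k,-)$ when $C_1$ is large.

Finally, $F(y)=-\mu^*\ge c>1/(ML)=F(x)$ when $C_1>146$, and $\nabla F(x)=v\ne0$. The run stalls. □

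A warm start need not provide the initial decrease used in Theorem 3.5. A much longer memory still guarantees convergence.

**Theorem 3.7** (Warm start: convergence). Let $h=h_0$, $\kappa\ge1$ and $\lambda L\le\kappa$. If $N\ge e^{300\kappa}$, then (SM) converges from every start, and
$$E_k\le2\kappa^2\,2^{-\lfloor(k-1)/N\rfloor}E_1 .$$

*Proof.* We first prove a counting estimate. Fix $k_0\ge1$ and $\epsilon>0$, and let $I$ be the set of $k\in\{k_0+1,\dots,k_0+N\}$ with $\epsilon\le E_k\le2\epsilon$. We claim that
$$|I|\le e^{294\kappa}.\tag{14}$$
By rescaling, we may take $\epsilon=1$.

Put $c_k=b_k+\|y^k\|^2$. The slack of the cut $j$ at $y^k$ is
$$s_k(j)=\varphi^k(y^k)-l_j(y^k)=a_j-\langle g^j,y^k\rangle-c_k .$$
It is nonnegative on $W_k$ and vanishes on the support of $w^k$. By (8),
$$\sum_jw_j^is_k(j)+\sum_jw_j^ks_i(j)=-\|y^i-y^k\|^2 .$$

Put $\sigma_j=1$ for $j>k_0$ and $\sigma_j=-1$ for $j\le k_0$. Let $i<k$ belong to $I$. Every $j\in W_i$ with $\sigma_j=1$ lies in $W_k$, and every $j\in W_k$ with $\sigma_j=-1$ lies in $W_i$. Therefore
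$$\|y^i-y^k\|^2\le\sum_j\sigma_jw_j^is_k(j)-\sum_j\sigma_jw_j^ks_i(j)=\sum_j\sigma_j(w_j^i+w_j^k)\big(s_k(j)-s_i(j)\big).$$
With $t^k=\sum_j\sigma_jw_j^kg^j$, this implies
$$\|y^i-y^k\|^2\le\langle t^i+t^k,y^i-y^k\rangle+2|c_i-c_k|.\tag{15}$$
By (8), (9) and Lemma 3.2(a), indices $i<k$ in $I$ also satisfy
$$\|y^i-y^k\|^2\ge2/\kappa,$$
and every $k\in I$ satisfies $\|t^k\|^2\le2\kappa b_k\le4\kappa$, $\|y^k\|\le2$ and $0\le c_k\le4$.

Split $I$ into at most $9\kappa$ classes, on each of which $c_k$ varies by at most $1/(2\kappa)$. Within one class, (15) becomes
$$\langle t^i+t^k,y^i-y^k\rangle\ge\tfrac12\|y^i-y^k\|^2\qquad(i<k).$$
Let $n(r)$ be the largest number of points $y^k$ of this class in a closed ball of radius $r$. In such a ball, take a maximal subset whose mutual distances exceed $r/2$. Apply Lemma 2.5 to this subset, in time order and translated by the centre of the ball, with $\alpha=r$, $\beta=2\sqrt\kappa$ and $\delta=r^2/8$. The balls of radius $r/2$ around its points cover all the points counted. Hence, for $r\le2$,
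$$\ln n(r)\le\ln n(r/2)+(2+32\pi)\sqrt\kappa/r .$$
Moreover, $n(r)=1$ for $r<(2\kappa)^{-1/2}$. Summing over the radii $r=2,1,\frac12,\dots$ that are at least $(2\kappa)^{-1/2}$ gives
$$\ln n(2)\le2\sqrt2\,(2+32\pi)\kappa\le291\kappa .$$
Since $9\kappa\le e^{3\kappa}$, this proves (14).

By (10), $E_k\le2\kappa^2E_{k_0}$ for $k_0<k\le k_0+N$. Suppose that none of these $N$ values is at most $E_{k_0}/2$. Then they are covered by $\lceil\log_2(4\kappa^2)\rceil\le e^{2\kappa}$ intervals of the form $[\epsilon,2\epsilon]$. By (14), $N\le e^{296\kappa}$, a contradiction.

So, from any index, the error is halved within $N$ steps. In between, it grows by a factor of at most $2\kappa^2$. The stated estimate follows. □

The exponential dependence on $\kappa$ is necessary.

**Theorem 3.8** (Warm start: stalling). There are absolute constants $C$ and $N_0$ with the following property. For every $N\ge N_0$, there is an instance with $h=h_0$, $d\le2N$ and $\lambda L\le C\ln N$, together with a warm start, for which (SM) stalls and $\|y^k\|\to\infty$.

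*Proof.* Let $\delta>0$ be a sufficiently small absolute constant, and put
$$B=\Big\lceil\frac{1+\ln N}\delta\Big\rceil,\qquad n=\Big\lfloor\frac{N+1}B\Big\rfloor,\qquad\eta=\frac1B\le\delta,\qquad R=\sqrt{B/\delta},\qquad\vartheta=\pi-R^{-2}.$$
Choose $N_0$ so that $n\ge B^3$ for $N\ge N_0$. The constants in $O(\cdot)$ below do not depend on $\delta$.

*Step 1: the cuts.* Partition $\mathbb Z$ into consecutive blocks $I_b$ of size $B$ or $B+1$, with $0\in I_0$ and $I_{b+n}=I_b+N+1$. Index an orthonormal basis of $\mathbb R^{N+1}$ modulo $N+1$. For $i\in I_b$, put
$$\xi_i=\sqrt{|I_b|}\,\Big(\mathbf e_i-\frac1{|I_b|}\sum_{j\in I_b}\mathbf e_j\Big).$$
These vectors sum to zero over each block. For $i\in I_b$ and $k\in I_{b'}$, the product $\langle\xi_i,\xi_k\rangle$ equals $|I_b|-1$ if $i\equiv k\pmod{N+1}$. Otherwise it equals $-1$ if $b\equiv b'\pmod n$, and $0$ if not.

Take $p_b,q_b$ from Lemma 2.6, so that $\|q_b\|\le B$. For $i\in I_b$, write $t=t_i=b/n$ and define
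$$u_i=\big(\xi_i/\sqrt\delta,\ \sqrt\eta\,q_b,\ R(\cos\vartheta t,\sin\vartheta t)\big),\qquad g_i=2^tu_i,\qquad a_i=4^t .$$
The dimension is $N+n+3\le2N$, and $\|u_i\|^2\le3R^2$.

For every $k\in\mathbb Z$, let $y^k$ minimize
$$Q(y)=\max_{i\in W_k}\big(-\mu_i(y)\big)+\tfrac16\|y\|^2 .$$
We will show that $y^k$ selects $k$, with $L=300R^2$.

We may assume $k\in I_0$. Indeed, if $k\in I_b$, divide all the vectors $g_i$ and $y^k$ by $2^{b/n}$ and all the numbers $a_i$ by $4^{b/n}$. Then renumber the blocks and rotate the last two coordinates.

The window $W_k$ now consists of the full blocks $I_{1-n},\dots,I_{-1}$, together with $j$ indices of $I_0$ and $j'$ indices of $I_{-n}$. Here $j+j'=|I_0|-1\le B$, and the vectors $\xi_i$ at these $j+j'$ indices sum to $-\xi_k$.

*Step 2: an approximate solution.* Define
$$\zeta(t)=2^t-c\,2^{-t}+\eta-\alpha\cos\vartheta t-\sin\vartheta t,$$
where $c$ and $\alpha$ solve the linear equations $\zeta(0)=\zeta(-1)=0$. Both equal $\frac12+O(\eta)$.

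The function $\zeta(t)+\sin\pi t$ vanishes at $-1$ and $0$. On $[-1,0]$, its derivative is
$$(\ln2)(2^t+2^{-t-1})+\tfrac\pi2\sin\pi t+O(\eta),$$
which has absolute value at most $2$. Since $-\sin\pi t\ge2\min\{|t|,1-|t|\}$ on this interval, we obtain $\zeta\ge0$ on $[-1,0]$.

Put
$$z=\big(-\eta\sqrt\delta\,\xi_k,\ \sqrt\eta\,(p_0+p_{-1}),\ -(\alpha,1)/R\big).$$
Then $\|z\|=O(\sqrt\eta)$ and, for $i\in I_b$,
$$\langle u_i,z\rangle=-\eta\langle\xi_i,\xi_k\rangle+\eta\langle p_0+p_{-1},q_b\rangle-\alpha\cos\vartheta t-\sin\vartheta t.\tag{16}$$
On the full blocks of $W_k$, the first two terms are $0$ and $\eta$. On the two partial blocks, they are $\eta$ and $0$. Hence
$$\mu_i(-z)-c=2^{t_i}\zeta(t_i)\ge0\qquad(i\in W_k).\tag{17}$$

*Step 3: approximate multipliers.* Give mass $\omega_i=\delta\eta$ to each of the $j+j'$ indices in the partial blocks. Spread mass $\theta=1-j\delta\eta-1/(2R^2)$ uniformly over $I_{-1}$, and mass $\theta'=1-j'\delta\eta$ uniformly over $I_{1-n}$. All other masses are zero. Both $\theta$ and $\theta'$ equal $1+O(\delta)$. The three components of $\sum_i\omega_iu_i$ are as follows.

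- The first is exactly $-\eta\sqrt\delta\,\xi_k$.
- The second is $\sqrt\eta\,[\theta(q_{-1}-q_0)+\theta'(q_0-q_1)-q_0/(2R^2)]$.
- The third is $-(\frac12,1)/R+O(R^{-3}+R/n)$.

By Lemma 2.6, $\|q_0\|/R^2\le\delta$ and $n\ge B^3$, it follows that $\sum_i\omega_iu_i=z+O(\delta\sqrt\eta)$.

Put $Z=\sum_i2^{-t_i}\omega_i=3+O(\delta)$ and $w_i=2^{-t_i}\omega_i/Z$. Since $\zeta(t_i)=O(1/n)$ on the support of $w$,
$$3\sum_iw_ig_i=z+O(\delta\sqrt\eta),\qquad\sum_iw_i\big(\mu_i(-z)-c\big)=O(1/n)=O(\delta^2\eta).$$
By (17), $Q(-z)\le-c+\frac16\|z\|^2$. Also $Q(y)\ge-\sum_iw_i\mu_i(y)+\frac16\|y\|^2$ for all $y$. Minimizing this lower bound and using the strong convexity of $Q$, we get
$$\tfrac16\|y^k+z\|^2\le Q(-z)-Q(y^k)\le\sum_iw_i\big(\mu_i(-z)-c\big)+\tfrac16\Big\|3\sum_iw_ig_i-z\Big\|^2=O(\delta^2\eta).$$
Thus $\|y^k\|\le1$, and $|\langle u_i,y^k+z\rangle|=O(R\delta\sqrt\eta)=O(\sqrt\delta)$ for every $i\in\mathbb Z$.

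*Step 4: selection.* Write $\rho=2^{t_i}$. By (16), for every $i\in\mathbb Z$,
$$\mu_i(y^k)=\rho^2-\rho\Big(\mathbf 1_{i\equiv k}+\tfrac12\cos\vartheta t_i+\sin\vartheta t_i+O(\sqrt\delta)\Big),$$
where the congruence is modulo $N+1$. In particular, $\mu_k(y^k)=-\frac12+O(\sqrt\delta)$.

Let $i\ne k$. Since $\sqrt5/2<1.12$, the difference $\mu_i(y^k)-\mu_k(y^k)$ is, up to an error $O(\sqrt\delta)(1+\rho)$, at least
$$\begin{cases}\rho^2-1.12\rho+\frac12&\text{if }i\not\equiv k,\\ \rho^2-2.12\rho+\frac12&\text{if }i\equiv k\text{ and }\rho\notin(\frac14,2),\\ \frac12&\text{if }i=k-N-1,\text{ where }\rho=\frac12.\end{cases}$$
These cases are exhaustive, because $t_i$ is an integer when $i\equiv k$. Each expression is at least $(1+\rho)^2/100$ on its stated range. For small $\delta$, therefore,
$$\mu_i(y^k)-\mu_k(y^k)\ge\frac{(1+\rho)^2}{200}\ge\frac{\|g_i-g_k\|^2}{600R^2}.$$
So $y^k$ selects $k$.

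*Step 5: stalling.* Let $F$ be given by Lemma 2.4. Then $(y^k)_{k\ge1-N}$ is a run of (SM) with centre $0$, $\lambda=3$ and $\lambda L=900R^2\le C\ln N$. Since $\|g_k\|\to\infty$ and $\nabla F$ is Lipschitz, $\|y^k\|\to\infty$.

Letting $k\to-\infty$ shows that $F(0)=0$ and $\nabla F(0)=0$. For $k\ge1$, we have $t_k\ge0$, $F(y^k)\ge4^{t_k}/4$ and $\|y^k\|\le2^{t_k}$.

Fix an index $i$, replace $F$ by $\tilde F=F-\langle g_i,\cdot\rangle$, and move the centre to $x=-3g_i\ne0$. This changes the subproblems only by a constant, so the run is the same. The function $\tilde F$ is minimized at $y^i$. The centre is not a minimizer, because its proximal point is $0$. If $i$ is sufficiently negative, then $\tilde F(x)<\frac18\le\tilde F(y^k)$ for all $k\ge1$. The run stalls. □

**Corollary 3.9.** For every $N\ge1$,
$$\kappa_N^{\rm cold}(h_1)=\kappa_N^{\rm warm}(h_1)=1 .$$
There are absolute constants $C$ and $N_0$ such that, for $N\ge N_0$,
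$$\frac N{3\ln N}\le\kappa_N^{\rm cold}(h_0)\le\frac{CN}{\ln N},\qquad\frac{\ln N}{300}\le\kappa_N^{\rm warm}(h_0)\le C\ln N .$$

*Proof.* The first assertion follows from Proposition 3.3 and Theorem 3.4. The others follow from Theorems 3.5–3.8. □

## 4. ANALYSIS OF THE BUNDLE ALGORITHMS WITH A SLIDING MEMORY

We now combine (SM) with the descent test of [9]. When the centre moves, the memory may be kept or cleared.

---

**Algorithm 2: Entropic Bundle Algorithm with Sliding Memory (EBA-SM)**

1. Input: $m\in(0,1)$, $N\ge1$, parameters $\lambda_n>0$, a centre $x_1\in S$, and $N$ initial points in $S$.
2. For $n=1,2,\dots$, run (SM) with centre $x_n$ and parameter $\lambda_n$ until
$$f(x_n)-f(y^k)\ge m\big[f(x_n)-\varphi^k(y^k)\big].\tag{$*$}$$
3. Put $x_{n+1}=y^k$. In the *keeping* version, start the next run from the last $N$ points. In the *clearing* version, start every run, including the first, cold.

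---

**Theorem 4.1.** Suppose that Assumptions A hold, $\sum_n\lambda_n=\infty$, and $\lambda_nL\le\kappa$ for all $n$. Assume one of the following:

(i) $\kappa<1$;

(ii) $h=h_0$, the clearing version is used, and (11) holds;

(iii) $h=h_0$, $\kappa\ge1$ and $N\ge e^{300\kappa}$.

Then either $(*)$ is never satisfied at some centre $x_n$, and $x_n$ minimizes $f$, or there are infinitely many centres and $f(x_n)\to\inf f$.

*Proof.* Suppose that $(*)$ always fails at $x_n$. Then
$$(1-m)\big[f(x_n)-f(y^k)\big]<m\big[f(y^k)-\varphi^k(y^k)\big]\quad\text{for all }k.$$
The run converges by Proposition 3.3, Theorem 3.5 or Theorem 3.7. Hence $f(x_n)\le f(\hat x)$, where $\hat x$ is the proximal point of $x_n$. Since also $f(\hat x)+\lambda_n^{-1}D_h(\hat x,x_n)\le f(x_n)$, we obtain $\hat x=x_n$. Proposition 2.1 gives $\nabla F(x_n)=0$.

Suppose instead that there are infinitely many centres. We argue as in [4, 9]. The right side of $(*)$ is nonnegative, so $f(x_n)$ is nonincreasing, and we may assume that its limit is finite. Identity (3), applied to $\lambda_nF$, and $(*)$ give, for every $u\in\bar S$,
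$$\lambda_n\big[f(x_{n+1})-f(u)\big]\le D_h(u,x_n)-D_h(u,x_{n+1})+\lambda_n\frac{1-m}m\big[f(x_n)-f(x_{n+1})\big].$$
Sum these inequalities and divide by the corresponding partial sum of the $\lambda_n$. Since $f(x_n)-f(x_{n+1})\to0$, we obtain $\lim f(x_n)\le f(u)$. □

**Corollary 4.2.** On the instances of Theorems 3.4 and 3.6, both versions of (EBA-SM) stay forever at a non-optimal first centre, for every $m\in(0,1)$. The keeping version does the same on the instance of Theorem 3.8, with the initial points given there. In all three instances, $(P)$ has a solution.

*Proof.* When (SM) stalls, the left side of $(*)$ is negative and the right side is nonnegative. Minimizers were exhibited in the proofs of Theorems 3.4 and 3.8. In Theorem 3.6, both $v$ and $-v$ are gradients of $F$. The selected vectors $g_i^\pm$ are finitely many, and we may restrict the supremum in Lemma 2.4 to the finitely many points of the eventually periodic run. Then $F^*$ is finite everywhere, so $F$ is coercive and has a minimizer. □

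**Remark 4.3.**

(i) The thresholds are uniform over all dimensions, and the examples have dimension proportional to $N$. We do not determine the thresholds in a fixed dimension.

(ii) In Theorem 3.8, the initial cuts are genuine cuts of the objective supplied as input. We do not claim that they arise from earlier serious steps of a run that began cold.

## 5. CONCLUSION

For relatively smooth convex objectives, and uniformly in the dimension, whether the last $N$ cuts can replace hypothesis $(A_4)$ depends on the kernel.

(i) For $h=h_1$, every memory length has the same threshold $\lambda L=1$ as a single cut. By contrast, the aggregate and the newest cut together suffice for every value of $\lambda L$.

(ii) For $h=h_0$ and large $\kappa=\lambda L$, the memory needed is $\Theta(\kappa\ln\kappa)$ from a cold start and $e^{\Theta(\kappa)}$ from an arbitrary start.
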